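# Near-Optimum Binary MIMO Signal Detection on Every Nearly Orthogonal Channel via Iterative Error Recovery

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Error recovery methods for multiple-input multiple-output (MIMO) detection refine a tentative estimate of the transmitted symbols. We show that such refinement can approach the optimum detector arbitrarily closely under an isometry condition. We consider binary or quadrature phase shift keying in Gaussian noise, over a deterministic $m\times n$ channel whose normalized Gram matrix is within $\delta$ of the identity in spectral norm. We assume either that $\delta$ is below an absolute constant, with arbitrary signal-to-noise ratios (SNRs), or that $\delta<1/2$ and every SNR exceeds a constant depending on $\delta$. For every such channel, a randomized algorithm computes the posterior means of the symbols with mean-square error $\varepsilon$ per symbol. It uses $mn\exp(O(\log^2(A/\varepsilon)))$ operations after $O(mn^2)$ preprocessing, where $A^2\ge4$ bounds the SNRs. For fixed $A$ and $\varepsilon$, the minimum bit error rate (BER) is therefore attained within a factor $1+\varepsilon$ in $O(mn)$ operations per received vector. The main tool is an inequality for mismatched estimation of a binary symbol under arbitrary interference.

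**key words:** *massive MIMO, optimum multiuser detection, error recovery, restricted isometry property, mismatched estimation*

## 1. Introduction

The detector that minimizes the BER of a MIMO or multiuser system decides each symbol from its posterior probability [1]. Direct evaluation takes a sum over exponentially many symbol vectors, and optimum multiuser detection is NP-hard for worst-case inputs [2]. A receiver, however, has a given channel and random noise. The relevant question is for which channels the minimum BER can be approached efficiently.

Error recovery is one approach to this goal. Choi and Shim [3] reconstruct the errors of a tentative decision by compressed sensing. Hayakawa and Hayashi [4] start from maximum a posteriori estimation of the errors, relax it to a convex problem, and iterate. Following Candès [5], they bound the reconstruction error under the restricted isometry property (RIP). That bound requires no random model for the channel, but it does not compare the method with the optimum detector.

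Known optimality guarantees need other assumptions. For large random matrices, the optimum performance has been characterized, and approximate message passing attains it outside a hard phase [6], [7]. Polynomial-time detection at the maximum-likelihood threshold of Gaussian channels is studied in [8].

For a deterministic channel, the posterior distribution is an Ising model whose interactions are proportional to the SNR. Such a model can be sampled efficiently if the spectral width of its interaction matrix is below an absolute constant [9], [10]. Recent results for strong fields or high magnetization move the smallness requirement to principal submatrices [11]–[13]. Either condition fails for a fixed channel with constant-size correlations once the SNR is large. Percolation arguments allow strong interactions in random fields, but use a bounded-degree interaction graph [14].

This paper shows that near-orthogonality of the normalized channel suffices, however strong the resulting interactions are. We give an iterative error recovery method whose output converges geometrically to the exact posterior means, down to any prescribed accuracy. It applies to binary and quadrature phase shift keying (BPSK and QPSK). It works at all SNRs when the isometry constant of full order is small, and above a constant SNR when that constant is below $1/2$. No randomness, sparsity or sign condition is imposed on the channel. To our knowledge, no polynomial-time approximation scheme was known for this class at all fixed SNRs, for any fixed positive isometry constant.

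We use three established ideas. Isolating one symbol and studying the interference on it is the idea of the cavity method [15]. Replacing an estimator by a Bayes rule that dominates it comes from Wald's complete class theorem [16]. We find that rule by exponential weights [17], which are used in [18] to compute least favorable priors. The new ingredients are the inequality of Theorem 2 and its use to make these replacements a contraction.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The standard normal density is $\phi$, and logarithms are natural. The relation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Complexity counts real arithmetic operations, comparisons, elementary functions and uniform random draws.

## 2. System Model

We consider

$$\boldsymbol y=\boldsymbol H\boldsymbol x+\boldsymbol w, \tag{1}$$

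where $\boldsymbol H=[\boldsymbol h_1\cdots\boldsymbol h_n]\in\mathbb R^{m\times n}$ is deterministic and known, with linearly independent columns. The vector $\boldsymbol x$ is uniform on $\{\pm1\}^n$, and $\boldsymbol w$ is independent standard Gaussian noise. Put

$$a_i=\|\boldsymbol h_i\|,\qquad \boldsymbol s_i=\boldsymbol h_i/a_i,\qquad \boldsymbol S=[\boldsymbol s_1\cdots\boldsymbol s_n],\qquad \boldsymbol R=\boldsymbol S^{\mathrm T}\boldsymbol S.$$

Thus $a_i^2$ is the SNR of stream $i$. A complex QPSK system takes the form (1) after separating real and imaginary parts. This preserves the set of eigenvalues of the normalized Gram matrix.

Let $\boldsymbol\mu(\boldsymbol y)=\mathrm E[\boldsymbol x\mid\boldsymbol y]$. The optimum detector outputs $\operatorname{sign}\mu_i$, and its BER is

$$\mathrm{BER}^*=\frac1{2n}\sum_{i=1}^n\mathrm E[1-|\mu_i|].$$

## 3. Conventional Error Recovery Method

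Given a tentative decision $\hat{\boldsymbol x}$, the methods of [3], [4] estimate $\boldsymbol x-\hat{\boldsymbol x}$ from

$$\boldsymbol y-\boldsymbol H\hat{\boldsymbol x}=\boldsymbol H(\boldsymbol x-\hat{\boldsymbol x})+\boldsymbol w.$$

The method of [4] also computes symbol probabilities by treating the remaining interference as Gaussian.

We make two changes. First, we measure the error from $\boldsymbol\mu(\boldsymbol y)$, since the error from $\boldsymbol x$ cannot vanish at a fixed SNR. Second, we fit the distribution of the interference, which need not be close to Gaussian on a deterministic channel.

## 4. Proposed Error Recovery Method

### 4.1 Reduction to a Single-Stream Channel

Put $\beta_i=([\boldsymbol R^{-1}]_{ii})^{-1/2}$ and $\alpha_i=(1-\beta_i^2)^{1/2}$. Let $\boldsymbol f_{i,2}$ be $\beta_i$ times the $i$th column of $\boldsymbol S\boldsymbol R^{-1}$. This unit vector is orthogonal to every $\boldsymbol h_l$ with $l\ne i$. Write

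$$\boldsymbol s_i=\alpha_i\boldsymbol f_{i,1}+\beta_i\boldsymbol f_{i,2},\qquad \boldsymbol F_i=[\boldsymbol f_{i,1}\ \boldsymbol f_{i,2}].$$

If $\alpha_i>0$, the columns of $\boldsymbol F_i$ are orthonormal. If $\alpha_i=0$, we set $\boldsymbol f_{i,1}=\boldsymbol 0$.

Fix $i$ with $\alpha_i>0$. Split $\boldsymbol y$ into $\boldsymbol z=\boldsymbol F_i^{\mathrm T}\boldsymbol y$ and $\boldsymbol y^\perp=\boldsymbol y-\boldsymbol F_i\boldsymbol z$. Then

$$\boldsymbol z=(U+bX+W_1,\ dX+W_2), \tag{2}$$

where

$$X=x_i,\qquad U=\boldsymbol f_{i,1}^{\mathrm T}\sum_{l\ne i}\boldsymbol h_lx_l,\qquad b=\alpha_ia_i,\qquad d=\beta_ia_i.$$

Conditionally on $\boldsymbol y^\perp$, the variables $X,U,W_1,W_2$ are independent, $X$ is uniform, and $W_1,W_2$ are standard Gaussian. Only the conditional law of $U$ is difficult to compute.

For a finitely supported law $\nu$ of $U$ in (2), let $X_\nu(\boldsymbol z)$ and $U_\nu(\boldsymbol z)$ be the posterior means of $X$ and $U$. Let $\|\cdot\|_\nu$ be the $L^2$ norm under the resulting law of $\boldsymbol z$. The density of $\boldsymbol z$ given $U=\theta$ is

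$$p_\theta(\boldsymbol z)=\frac12\sum_{x=\pm1}\phi(z_1-\theta-bx)\,\phi(z_2-dx).$$

If $\nu$ is the true law of $U$ given $\boldsymbol y^\perp$, then $\mu_i(\boldsymbol y)=X_\nu(\boldsymbol z)$.

### 4.2 Fitting of the Interference Distribution

A tentative detector provides an estimate of $U$. Rerunning it with $\boldsymbol y^\perp$ fixed and $\boldsymbol z$ varied gives an estimation rule for (2). The mean-square error of this rule at any hypothetical value $U=\theta$ can be measured by simulation.

We construct priors $\nu_1,\dots,\nu_T$ whose Bayes rules $U_{\nu_j}$ are, on average, almost as good as the tentative rule for every $\theta$ in a large interval. They are then almost as good under the unknown true law. Our new estimate of $x_i$ is the average of the $X_{\nu_j}$.

To avoid separate reruns for each stream, we perturb a small random fraction of the streams in each rerun.

### 4.3 Iterative Error Recovery

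The parameters are $\alpha_0,q\in(0,1)$, $B\ge2$, and positive integers $L,T$. Let $\mathcal G$ consist of $L+1$ equally spaced points from $-B$ to $B$. Put

$$\mathcal Q=[-3B,3B]^2,\qquad \mathcal N=\{i:\alpha_i\ge\alpha_0\},\qquad h=\frac{q}{100B^4}\sqrt{\frac{\log(L+1)}T}.$$

For stream $i$, the functions $p_\theta,X_\nu,U_\nu$ use that stream's values of $b$ and $d$.

**Algorithm 1:** *(Iterative error recovery $\mathrm{Rec}_k(\tilde{\boldsymbol y})$)*

1. If $k=0$, return any tentative estimate in $[-1,1]^n$ computable in $O(mn)$ operations, such as the clipped zero-forcing estimate.
2. Put $\tilde{\boldsymbol z}_i=\boldsymbol F_i^{\mathrm T}\tilde{\boldsymbol y}$. Let $\nu_{i,1}$ be uniform on $\mathcal G$ for each $i\in\mathcal N$.
3. Repeat a)–d) for $j=1,\dots,T$, with fresh randomness.

   a. Select each $i\in\mathcal N$ independently with probability $q$. For each selected $i$, draw $\boldsymbol\Delta_i$ independently and uniformly from $[-6B,6B]^2$. Put $\boldsymbol\xi=\sum_{i\text{ selected}}\boldsymbol F_i\boldsymbol\Delta_i$.

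   b. Compute $\boldsymbol x'=\mathrm{Rec}_{k-1}(\tilde{\boldsymbol y}+\boldsymbol\xi)$.

   c. For each selected $i$ with $\boldsymbol z'=\tilde{\boldsymbol z}_i+\boldsymbol\Delta_i\in\mathcal Q$, let $g$ be $\boldsymbol f_{i,1}^{\mathrm T}(\boldsymbol H\boldsymbol x'-\boldsymbol h_ix_i')$ clipped to $[-B,B]$. For $\theta\in\mathcal G$, put
   $$G_{i,j}(\theta)=\frac{144B^2}{q}\,p_\theta(\boldsymbol z')\left\{(U_{\nu_{i,j}}(\boldsymbol z')-\theta)^2-(g-\theta)^2\right\}.$$
   For the other $i\in\mathcal N$, put $G_{i,j}=0$.

   d. Update $\nu_{i,j+1}(\theta)\propto\nu_{i,j}(\theta)\exp(hG_{i,j}(\theta))$.
4. Return the vector whose $i$th element is $T^{-1}\sum_{j=1}^TX_{\nu_{i,j}}(\tilde{\boldsymbol z}_i)$ for $i\in\mathcal N$, and $\tanh(\beta_ia_i\tilde z_{i,2})$ otherwise.

For target accuracy $\varepsilon$, the final estimate $\hat{\boldsymbol\mu}$ is $\mathrm{Rec}_{k_0}(\boldsymbol y)$, with the elements for which $a_i^2<\varepsilon/4$ replaced by zero. Appendix A specifies $k_0$ and the other parameters.

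## 5. Performance Analysis

**Definition 1:** The channel is *$\delta$-orthogonal* if $\|\boldsymbol R-\boldsymbol I\|\le\delta$. Equivalently, $\boldsymbol S$ satisfies RIP of order $n$ with constant at most $\delta$.

**Theorem 1:** There are an absolute constant $\delta_0>0$ and a finite function $a_*(\delta)$ on $(0,1/2)$ with the following property. Suppose that the channel (1) is $\delta$-orthogonal and that either

- (a) $\delta\le\delta_0$, or
- (b) $0<\delta<1/2$ and $a_i\ge a_*(\delta)$ for all $i$.

Let $A\ge\max(2,a_1,\dots,a_n)$ and $0<\varepsilon\le1/2$. Then the parameters of Algorithm 1 can be chosen so that

$$\frac1n\,\mathrm E\|\hat{\boldsymbol\mu}-\boldsymbol\mu(\boldsymbol y)\|^2\le\varepsilon. \tag{3}$$

The expectation is over $\boldsymbol x$, $\boldsymbol w$ and the randomness of the algorithm. After $O(mn^2)$ operations on $\boldsymbol H$, each received vector requires at most

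$$mn\exp\!\left(C\log^2(A/\varepsilon)\right) \tag{4}$$

operations. The constant $C$ is absolute in case (a) and depends only on $\delta$ in case (b).

*Proof.* See Appendix A. □

The proof rests on the following inequality. It says that a wrong interference model can spoil the estimate of the symbol only if it also spoils the estimate of the interference.

**Theorem 2:** Consider (2) with $b,d>0$, and put $a=(b^2+d^2)^{1/2}$ and $\alpha=b/a$. The inequality

$$a\,\|X_{\nu'}-X_\nu\|_\nu\le K\alpha\,\|U_{\nu'}-U_\nu\|_\nu \tag{5}$$

holds for all finitely supported laws $\nu,\nu'$ in each of the following cases.

- (i) $0<\eta\le1/4$, $b^2\le(1/3-\eta)d^2$, $a$ is at least a constant $a_0(\eta)$, and $K=2/(1-3\eta)$.
- (ii) $b^2\le d^2/12$, $a$ is arbitrary, and $K$ is a sufficiently large absolute constant $K_0$.

*Proof.* See Appendix B. □

The limiting constant $2$ in (i) is optimal. Let $\nu$ be concentrated at zero, and let $\nu'$ be uniform on $\{\pm\theta\}$, where $\theta=(1+\tau)a^2/b$ and $\tau>0$. Among the four signal points of $\nu'$, the one nearest to $(bX,dX)$ has symbol $-X$ and interference $\theta X$. Its advantage in squared distance is $4\tau a^2$. As $a\to\infty$ with $b/d$ fixed, the two sides of (5) are therefore asymptotic to $2a$ and $K(1+\tau)a$.

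**Corollary 1:** Under the assumptions of Theorem 1, a randomized detector attains a BER of at most $(1+\varepsilon)\mathrm{BER}^*$. For fixed $\delta,A,\varepsilon$, it uses $O(mn)$ operations per received vector after preprocessing.

*Proof.* The conditional error probability of $\operatorname{sign}\hat\mu_i$ exceeds the optimum by at most $|\hat\mu_i-\mu_i|$. Revealing the other symbols shows that $\mathrm{BER}^*\ge p_A:=\int_A^\infty\phi$. Apply (3) with accuracy $(\varepsilon p_A)^2$. □

**Corollary 2:** Under the assumptions of Theorem 1, one can sample from a distribution whose total variation distance from $p(\boldsymbol x\mid\boldsymbol y)$ is at most $\varepsilon$ on average over $\boldsymbol y$. This takes $m\exp(O_\delta(\log^2(nA/\varepsilon)))$ operations.

*Proof.* Sample the symbols in order. At step $i$, subtract the contributions of the symbols already drawn. Apply Theorem 1 to the remaining columns, which still satisfy its assumptions, with accuracy $\varepsilon^2/n^3$. Draw symbol $i$ with the estimated mean.

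The total variation distance is at most the sum of the errors in these conditional probabilities, each averaged over the true law of $\boldsymbol y$ and the preceding symbols. Under that law, the residual follows (1) for the remaining columns. Each term is therefore at most $\varepsilon/(2n)$. □

To compare with the conditions in Section 1, let $\boldsymbol C$ be a symmetric conference matrix of order $n>2$, and let $\boldsymbol\Pi$ be the adjacency matrix of a perfect matching. Take equal amplitudes $a$ and

$$\boldsymbol R=\boldsymbol I+\frac\delta2\left(\frac{\boldsymbol C}{\sqrt{n-1}}+\boldsymbol\Pi\right).$$

This channel is $\delta$-orthogonal. Its interaction matrix $-a^2(\boldsymbol R-\boldsymbol I)$ is dense and has absolute row sums of order $a^2\delta\sqrt n$. It also has $2\times2$ principal submatrices with norm of order $a^2\delta$. The degree and spectral conditions thus fail when $a^2\delta$ is large, whereas Theorem 1 places no upper limit on $a^2\delta$.

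## 6. Conclusion

For BPSK and QPSK, iterative error recovery approaches the optimum detector on every $\delta$-orthogonal channel. This holds at all SNRs for small $\delta$, and above a constant SNR for every $\delta<1/2$. For bounded SNRs and fixed accuracy, the cost per received vector has the same order as that of a linear detector.

The result concerns computational complexity. The constants are too large for practical use, and we report no simulations. The isometry assumption has full order, so it is stronger than the sparse RIP used in [4] and excludes overloaded systems. Overloaded channels, larger constellations and $\delta\ge1/2$ remain open. The optimality of the constant $2$ limits the present argument and is not a hardness result.

## Appendix A: Proof of Theorem 1

Every eigenvalue $\lambda$ of $\boldsymbol R$ satisfies $\lambda^{-1}\le(2-\lambda)/(1-\delta^2)$. Since $R_{ii}=1$,

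$$\alpha_i^2/\beta_i^2=[\boldsymbol R^{-1}]_{ii}-1\le\delta^2/(1-\delta^2).$$

In case (a), take $K=K_0$ and $\delta_0=\min(1/4,1/(2K_0))$. We may assume $\delta=\delta_0$. In case (b), choose $\eta\in(0,1/4]$ with

$$\delta^2/(1-\delta^2)\le1/3-\eta,\qquad 2\delta<1-3\eta,$$

and take $K=2/(1-3\eta)$ and $a_*(\delta)=a_0(\eta)$. In both cases, (5) holds for every stream in $\mathcal N$, and $\gamma:=K\delta<1$.

Let $\boldsymbol\xi^{(r)}$ be a sum of $r$ independent copies of the perturbation in step 3a, independent of $(\boldsymbol x,\boldsymbol w)$. Define

$$\boldsymbol e^{k,r}=\operatorname{diag}(a_i)\left\{\mathrm{Rec}_k(\boldsymbol y+\boldsymbol\xi^{(r)})-\boldsymbol\mu(\boldsymbol y)\right\},\qquad \mathcal E(k,r)=\mathrm E\|\boldsymbol e^{k,r}\|^2.$$

The matrix with columns $\boldsymbol f_{l,2}$ has norm at most $\sqrt2$. The matrix with columns $\boldsymbol f_{l,1}$, $l\in\mathcal N$, has norm at most $3/\alpha_0$. The coordinates of $\boldsymbol\Delta_l$ are centered and have variance $12B^2$. Hence, for every $i$ and $r\le k_0$,

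$$\mathrm E\|\boldsymbol F_i^{\mathrm T}\boldsymbol\xi^{(r)}\|^2\le\varrho^2:=264B^2qk_0/\alpha_0^2. \tag{A·1}$$

Assume $B\ge A$ and $\varrho\le1$, and put

$$\Xi=\alpha_0^2+B^2\varrho+B^2e^{-B^2/(3A^2)}+\frac{B^3}L+\frac{B^4}q\sqrt{\frac{\log(L+1)}T}.$$

We will prove, for $k\ge1$ and $r<k_0$, that

$$\mathcal E(k,r)\le\frac{\gamma^2}{1-q}\,\mathcal E(k-1,r+1)+O(nK^2A^6\Xi). \tag{A·2}$$

Fix $i$. Write $\boldsymbol\xi=\boldsymbol\xi^{(r)}$ and $\boldsymbol\zeta=\boldsymbol F_i^{\mathrm T}\boldsymbol\xi$, so that $\tilde{\boldsymbol z}_i=\boldsymbol z+\boldsymbol\zeta$.

**Streams outside $\mathcal N$.** Given $\boldsymbol y$ and all other symbols, the mean of $x_i$ is $\tanh(dz_2+b(z_1-U))$. Jensen's inequality and the Lipschitz property of $\tanh$ give

$$\mathrm E(\mu_i-\tanh(dz_2))^2\le b^2(1+b^2),\qquad \mathrm E\mu_i^2\le a_i^2(1+a_i^2). \tag{A·3}$$

For $i\notin\mathcal N$ we have $b\le A\alpha_0$. By (A·1) and (A·3), such a stream contributes $O(A^6\Xi)$ to $\mathcal E(k,r)$.

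**Law of the fitted priors.** Now let $i\in\mathcal N$, and condition on $(\boldsymbol y^\perp,\boldsymbol\xi)$. Let $\nu$ be the true conditional law of $U$. Define the randomized rule

$$g^0(\boldsymbol z')=\boldsymbol f_{i,1}^{\mathrm T}\sum_{l\ne i}\boldsymbol h_l\left[\mathrm{Rec}_{k-1}(\boldsymbol y^\perp+\boldsymbol F_i\boldsymbol z'+\boldsymbol\xi+\boldsymbol\xi')\right]_l,$$

where $\boldsymbol\xi'$ is a fresh perturbation with stream $i$ omitted. Let $g$ be $g^0$ clipped to $[-B,B]$.

Suppose $\tilde{\boldsymbol z}_i\in\mathcal Q$. In each round, independently, stream $i$ is updated with probability $q/4$. Given an update, $\boldsymbol z'$ is uniform on $\mathcal Q$, and the value used in step 3c has the law of $g(\boldsymbol z'-\boldsymbol\zeta)$. This description does not involve $\boldsymbol z$.

Let $\nu_1,\dots,\nu_T$ and the gains $G_1,\dots,G_T$ be generated according to this description, independently of $\boldsymbol z$. They can be coupled to agree with those of the algorithm whenever $\tilde{\boldsymbol z}_i\in\mathcal Q$.

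**Domination.** For a possibly randomized rule $f$, let

$$\mathcal R_f(\theta)=\int p_\theta(\boldsymbol z')\,\mathrm E(f(\boldsymbol z')-\theta)^2\,d\boldsymbol z'.$$

Write $\mathcal R_j$ for the risk of $U_{\nu_j}$ with $\nu_j$ held fixed. For $|\theta|\le B$, the density $p_\theta$ gives mass at most $4e^{-B^2/2}$ to $\mathcal Q^{\mathrm c}$. Translation by $\boldsymbol\zeta$ changes it by at most $\|\boldsymbol\zeta\|$ in total variation. Therefore, for $\theta\in\mathcal G$,

$$\mathrm E[G_j(\theta)\mid\text{earlier rounds}]=\mathcal R_j(\theta)-\mathcal R_g(\theta)+O\!\left(B^2(e^{-B^2/2}+\|\boldsymbol\zeta\|)\right). \tag{A·4}$$

Since $U_{\nu_j}$ is the Bayes rule for $\nu_j$,

$$\sum_\theta\nu_j(\theta)\{\mathcal R_j(\theta)-\mathcal R_g(\theta)\}\le0. \tag{A·5}$$

We have $|G_j|\le G_{\max}:=100B^4/q$. For any gains with this bound and every $\theta\in\mathcal G$, the regret bound for exponential weights [17, Theorem 2.2] states that

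$$\sum_jG_j(\theta)-\sum_j\sum_{\theta'}\nu_j(\theta')G_j(\theta')\le\frac{\log(L+1)}h+\frac{hTG_{\max}^2}2.$$

Take expectations and use (A·4) and (A·5). The risk of a $[-B,B]$-valued rule is $8B^2$-Lipschitz on $[-B,B]$, and $\mathcal R_g\le\mathcal R_{g^0}$ there. We obtain

$$\frac1T\sum_j\mathrm E\mathcal R_j(\theta)\le\mathcal R_{g^0}(\theta)+O(\Xi+B^2\|\boldsymbol\zeta\|)\qquad(|\theta|\le B).$$

For $|\theta|>B$, we use $\mathcal R_j(\theta)\le4\theta^2$.

Integrate with respect to $\nu$, subtract the Bayes risk of $\nu$, and remove the conditioning. The Rademacher sum $U$ satisfies $\Pr(|U|>t)\le2e^{-t^2/(3A^2)}$, so $\mathrm E[U^2;|U|>B]=O(\Xi)$. Thus

$$\frac1T\sum_j\mathrm E\|U_{\nu_j}-U_\nu\|_\nu^2\le\mathrm E(g^0(\boldsymbol z)-U_\nu(\boldsymbol z))^2+O(\Xi). \tag{A·6}$$

**Contraction.** For $l\ne i$, we have $\alpha_i\boldsymbol f_{i,1}^{\mathrm T}\boldsymbol h_l=R_{il}a_l$. Also,

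$$U_\nu(\boldsymbol z)=\boldsymbol f_{i,1}^{\mathrm T}\sum_{l\ne i}\boldsymbol h_l\mu_l(\boldsymbol y).$$

The vector $\boldsymbol\xi'$ has the law of a full perturbation conditioned on not selecting $i$, an event of probability $1-q$. Consequently,

$$\alpha_i^2\,\mathrm E(g^0(\boldsymbol z)-U_\nu(\boldsymbol z))^2\le\frac1{1-q}\,\mathrm E\left[(\boldsymbol R-\boldsymbol I)\boldsymbol e^{k-1,r+1}\right]_i^2. \tag{A·7}$$

The partial derivatives of $X_{\nu_j}$ are the posterior covariances of $X$ with $U+bX$ and with $dX$. Hence $X_{\nu_j}$ is $3B$-Lipschitz. The sub-Gaussian tails of $\boldsymbol z$ and (A·1) give $\Pr(\tilde{\boldsymbol z}_i\notin\mathcal Q)=O(\Xi)$. By Jensen's inequality,

$$\mathrm E(e_i^{k,r})^2\le\frac{a_i^2}T\sum_j\mathrm E\|X_{\nu_j}-X_\nu\|_\nu^2+O(A^2\Xi).$$

Apply (5), (A·6) and (A·7), and sum over $i$. Since $\|\boldsymbol R-\boldsymbol I\|\le\delta$, this proves (A·2).

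**Choice of parameters.** For $q\le1-\gamma$, iterating (A·2) from $\mathcal E(0,k_0)\le4A^2n$ gives

$$\mathcal E(k_0,0)\le4A^2n\gamma^{k_0}+O\!\left(\frac{nK^2A^6\Xi}{1-\gamma}\right).$$

Choose $k_0=O(\log(A/\varepsilon))$ so that the first term is at most $\varepsilon^2n/16$. Then choose $\alpha_0,B,L,q,T$, in this order, so that the second term is also at most $\varepsilon^2n/16$. The form of $\Xi$ allows $1/\alpha_0,B,L,1/q,T$ to be polynomial in $A/\varepsilon$, independently of $m$ and $n$.

The streams with $a_i^2\ge\varepsilon/4$ now contribute at most $\varepsilon n/2$ to $\mathrm E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2$. By (A·3), so do the other streams. This proves (3).

Each call with $k\ge1$ makes $T$ recursive calls and $O(T(mn+nL))$ other operations. The total is $O(T^{k_0}(mn+nL))$, which gives (4). Computing all $\boldsymbol F_i$ takes $O(mn^2)$ operations. □

## Appendix B: Proof of Theorem 2

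Auxiliary notation in this appendix is independent of that in Appendix A.

### B.1 Reduction to Infinitesimal Perturbations

It suffices to prove, for every $\nu$ and every function $f$ on its support, that

$$a\,\|\mathrm{Cov}(f(U),X\mid\boldsymbol z)\|_\nu\le K\alpha\,\|\mathrm{Cov}(f(U),U\mid\boldsymbol z)\|_\nu. \tag{B·1}$$

To see this, allow $\nu$ to be any positive weight vector on a fixed finite set. Put $p_\nu=\sum_\theta\nu(\theta)p_\theta$ and

$$\Psi(\nu)=\int(K^2\alpha^2U_\nu^2-a^2X_\nu^2)\,p_\nu\,d\boldsymbol z.$$

The functions $p_\nu$, $U_\nu p_\nu$ and $X_\nu p_\nu$ are linear in $\nu$. The second derivative of $\Psi(\nu(1+\tau f))$ at $\tau=0$ is therefore

$$2\int\left\{K^2\alpha^2\,\mathrm{Cov}(f(U),U\mid\boldsymbol z)^2-a^2\,\mathrm{Cov}(f(U),X\mid\boldsymbol z)^2\right\}p_\nu\,d\boldsymbol z.$$

So (B·1) makes $\Psi$ convex. For probability vectors $\nu,\nu'$, direct differentiation gives

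$$\Psi(\nu)-\Psi(\nu')-\nabla\Psi(\nu')\cdot(\nu-\nu')=K^2\alpha^2\|U_{\nu'}-U_\nu\|_\nu^2-a^2\|X_{\nu'}-X_\nu\|_\nu^2.$$

This is nonnegative, which is (5). Laws with different supports follow by a limit.

### B.2 Basic Estimates

Put $s=z_1/b$, $t=z_2$, $u=s-1$ and $v=s+1$. Let $C(w)$ be the density of $(U+W_1)/b$. Let $c(w)$ be the mean of $f(U)$ given that this variable equals $w$, and put $\psi=\log C$. The function $\psi(w)+b^2w^2/2$ is convex, with derivative $b\,\mathrm E[U\mid w]$. Also $c'(w)=b\,\mathrm{Cov}(f(U),U\mid w)$.

Define the following functions of $(s,t)$:

$$P=C(u)\phi(t-d),\qquad N=C(v)\phi(t+d),\qquad Z=P+N,$$

$$\pi=P/Z,\qquad \bar\pi=N/Z,\qquad \chi=\pi\bar\pi.$$

The density of $(s,t)$ is $Z/2$. Define also the following functions of $s$:

$$\lambda=\psi(u)-\psi(v),\quad \kappa=\frac\lambda{2d^2},\quad M=\psi'(v)-\psi'(u)+2b^2,\quad D=c(u)-c(v).$$

The log likelihood ratio is $\ell=\log(P/N)=\lambda+2dt$. Convexity gives

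$$M\ge0,\qquad \lambda'=2b^2-M\le2b^2,\qquad \psi'(u)\le b^2-\lambda/2. \tag{B·2}$$

A convex function on $[-1,1]$ whose slope increases by $M$ lies at most $M(1-x^2)/2$ below its chord at $x$. Hence

$$\psi(s+x)\ge\frac{\psi(u)+\psi(v)}2-\frac{\lambda x}2+\frac{(b^2-M)(1-x^2)}2\qquad(|x|\le1). \tag{B·3}$$

Conditioning on $X$ shows that $\mathrm{Cov}(f(U),X\mid\boldsymbol z)=2\chi D$ and

$$V:=b\,\mathrm{Cov}(f(U),U\mid\boldsymbol z)=\pi c'(u)+\bar\pi c'(v)-\chi MD. \tag{B·4}$$

Put

$$I=\int\chi^2Z\,dt,\quad J_u=\int\chi P\,dt,\quad J_v=\int\chi N\,dt,\quad W=\int V^2Z\,dt,$$

$$\mathcal A^2=\int ID^2\,ds,\qquad \mathcal B^2=\int W\,ds.$$

Then (B·1) is equivalent to

$$a^2\mathcal A\le(K/2)\,\mathcal B. \tag{B·5}$$

Reflection of $s,t,w$ exchanges the roles of $u$ and $v$ and changes the sign of $\lambda$. We use this symmetry repeatedly.

**Lemma 1:** Suppose $d\ge1$. If $\kappa\ge-1$, then $C(u)c'(u)^2\lesssim W$. If $|\kappa|\le1$, then

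$$C(u)c'(u)^2+C(v)c'(v)^2+IM^2D^2\lesssim W. \tag{B·6}$$

For $0<d\le d_1$, the same two conclusions hold with $W$ replaced by $d^{-4}W$, under the conditions $\lambda\ge-\lambda_1$ and $|\lambda|\le\lambda_1$, respectively. The constants then depend on $d_1$ and $\lambda_1$.

*Proof.* For fixed $s$, (B·4) is a quadratic polynomial in $\bar\pi$ with constant term $c'(u)$. Evaluate it at $t,t+1,t+2$, where $t\in[d,d+1]$. The ratio of consecutive values of $\bar\pi$ is

$$1+\pi(e^{2d}-1)\ge1+2d\pi.$$

If these ratios are at least $1+\tau$, the Lagrange coefficients for extrapolating to $\bar\pi=0$ have absolute value at most $(1+1/\tau)^2$.

In the first setting, $\pi\ge1/2$ at these points, so we may take $\tau=1$. In the second, $\pi$ is bounded below, so we may take $\tau$ proportional to $d$. Square the extrapolation formula and integrate over $t$, using $Z\ge\phi(3)C(u)$. This bounds $C(u)c'(u)^2$.

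The bound for $c'(v)$ follows by symmetry. The bound for $IM^2D^2$ follows from (B·4), because $\int\pi^2Z\,dt\le C(u)$ and $\int\bar\pi^2Z\,dt\le C(v)$. □

**Lemma 2:** The following statements hold.

1. If $d\ge1$ and $|\kappa|\le1$, then $I\asymp\Gamma/d$, where
$$\Gamma=\sqrt{C(u)C(v)}\,e^{-d^2(1+\kappa^2)/2}=\min(C(u),C(v))\,e^{-d^2(1-|\kappa|)^2/2}.$$
2. The ratio $I/J_v$ lies between $1/2$ and $(1+\kappa)/4$.
3. We have $J_u\le\omega(d)\sqrt{C(u)I}$ and $J_v\le\omega(d)\sqrt{C(v)I}$, for a universal function $\omega\le1$ with $\omega(d)\to0$ as $d\to\infty$.

*Proof.* Use $Z=\sqrt{PN/\chi}$ and change the variable from $t$ to $\ell$. This shows that $I$ is an absolute constant times

$$\frac\Gamma d\int\chi^{3/2}e^{\kappa\ell/2-\ell^2/(8d^2)}\,d\ell.$$

Since $\chi\asymp e^{-|\ell|}$, the first statement follows.

For the second, let $\langle\cdot\rangle$ denote the mean under the density proportional to

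$$\chi\,e^{(\kappa-1)\ell/2-\ell^2/(8d^2)}.$$

Then $I/J_v=\langle\pi\rangle$. Since $d\chi/d\ell=\chi(1-2\pi)$, integration by parts gives

$$\langle\pi\rangle=\frac{1+\kappa}4-\frac{\langle\ell\rangle}{8d^2}.$$

The function $\chi$ is even in $\ell$, so both $\langle\ell\rangle$ and $\langle\pi\rangle-1/2$ have the sign of $\kappa-1$. This proves the statement.

For the third, we have $I\ge\int\chi^2P\,dt$, so the Cauchy–Schwarz inequality allows $\omega\le1$. Let $G$ be standard Gaussian and put $F(x)=e^{-2d|x-x_0|}$. By symmetry, it remains to show that

$$\mathrm EF(G)\big/\sqrt{\mathrm EF(G)^2}\to0$$

uniformly in $x_0\ge0$. Fix $r>0$. If $x_0\le r+1$, then $\mathrm EF(G)\le1/d$ and $\mathrm EF(G)^2\ge c_r/d$ for some $c_r>0$. If $x_0>r+1$, then

$$\mathrm EF(G)\le F(r)+\sqrt{\Pr(G>r)\,\mathrm EF(G)^2},$$

$$\mathrm EF(G)^2\ge\Pr(r+\tfrac12\le G\le r+1)\,e^{2d}F(r)^2.$$

Let $d\to\infty$ and then $r\to\infty$. □

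Next, define

$$Q=-\int\chi DVZ\,dt=MID^2-D\{J_uc'(u)+J_vc'(v)\}. \tag{B·7}$$

The Cauchy–Schwarz inequality gives $\int|Q|\,ds\le\mathcal A\mathcal B$.

**Lemma 3:** For every Lipschitz function $\zeta(s)$ with values in $[0,1]$,

$$\begin{aligned}\int\zeta Q\,ds\ge{}&\int\zeta D^2\left\{2b^2I+\tfrac12(\lambda/2-b^2)J_v\right\}ds\\&-\frac12\int\zeta'J_vD^2\,ds-\int\zeta Dc'(u)(J_u+J_v)\,ds.\end{aligned} \tag{B·8}$$

*Proof.* Since $c'(v)=c'(u)-D'$,

$$Q=MID^2+J_vDD'-Dc'(u)(J_u+J_v).$$

Differentiating $J_v=\int PN^2Z^{-2}\,dt$ gives

$$J_v'=\psi'(u)J_v+2(M-2b^2)I.$$

Integrate $\zeta J_vDD'$ by parts. The terms containing $M$ cancel, and (B·2) gives (B·8). All integrals converge and the boundary terms vanish, because $c,c',M$ are bounded, $\psi'$ grows at most linearly, and $C$ has Gaussian tails. □

### B.3 High SNR

Assume the conditions of (i), and take $a$ large enough that $d>1/\eta$. Lemma 3 will handle large $|\kappa|$. Elsewhere, the term $MID^2$ in (B·7) suffices when $M$ is large. The next lemma covers the remaining case.

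**Lemma 4:** If $|\kappa(s)|\le1-\eta$ and $M(s)\le(1-\eta)a^2$, then

$$I(s)D(s)^2\lesssim e^{-\eta^2d^2/8}\int_{s-2}^{s+2}W.$$

*Proof.* Quantities without an argument are evaluated at $s$. Let $\bar\kappa$ be $\kappa$ clipped to $[-1/3,1/3]$, and put $s_0=s-3\bar\kappa$. We first show that

$$C(w)\ge\Gamma_*:=\Gamma e^{\eta^2d^2/8}\qquad(|w-s_0|\le2). \tag{B·9}$$

This interval is $[u-(1+3\bar\kappa),\,v+(1-3\bar\kappa)]$.

For $|x|\le1$, (B·3) and $b^2-M\ge-(1-\eta)d^2$ give

$$\psi(s+x)-\log\Gamma\ge\frac{d^2}2\left\{(x-\kappa)^2+\eta(1-x^2)\right\}\ge\frac{\eta^2d^2}8.$$

For the last step, use the first summand when $|x|\ge1-\eta/2$ and the second otherwise.

For $0\le x\le1+3\bar\kappa$, the bound $\psi''\ge-b^2$ and (B·2) give

$$\frac{\psi(u-x)-\log\Gamma}{d^2}\ge F(x):=\frac{(1+\kappa)^2}2+\kappa x-\frac{x+x^2/2}3+\eta x.$$

The function $F$ is concave and $F(0)\ge\eta^2/2$, so it suffices to check the other endpoint.

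- If $\kappa\le-1/3$, that endpoint is also $0$.
- If $|\kappa|\le1/3$, then $F(1+3\kappa)=2\kappa^2+\eta(1+3\kappa)\ge\eta/2$.
- If $\kappa\ge1/3$, then $F(2)\ge2/9$.

The part to the right of $v$ follows by symmetry. This proves (B·9).

Let $\mathcal J=[s_0-1,s_0+1]$. It contains $s$ and lies in $[s-2,s+2]$. Let $\mathcal J'$ be the component of $\{s'\in\mathcal J:|\kappa(s')|\le1\}$ containing $s$. By (B·6) and (B·9),

$$\Gamma_*\left\{c'(s'-1)^2+c'(s'+1)^2\right\}\lesssim W(s')\qquad(s'\in\mathcal J'). \tag{B·10}$$

We claim that

$$\Gamma_*D(s)^2\lesssim\int_{\mathcal J}W. \tag{B·11}$$

If $\mathcal J'=\mathcal J$, then (B·10) controls $c'$ throughout $[s_0-2,s_0+2]$. The claim follows from $D(s)=-\int_u^vc'$.

Otherwise, $\mathcal J'$ has an endpoint $s_1$ with $|\kappa(s_1)|=1$. By symmetry, assume $s_1>s$. This requires $\kappa<1/3$, and hence $\kappa\le\bar\kappa$. Since the derivative of $\kappa(\cdot)$ is at most $1/3$,

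$$\kappa(s_1)\le\kappa+(1-3\bar\kappa)/3\le1/3.$$

Thus $\kappa(s_1)=-1$.

Let $s_2$ be the last point before $s_1$ with $\kappa(s_2)=-1+1/d$. It lies in $[s,s_1]$ because $1/d<\eta$. Lemma 2 gives $I(s')\gtrsim\Gamma_*/d$ on $[s_2,s_1]$. By (B·2), $\int_{s_2}^{s_1}M(s')\,ds'\ge2d$, so $\int_{s_2}^{s_1}M(s')^2\,ds'\ge2d^2$.

The last term of (B·6) now yields a point $s_3\in[s_2,s_1]$ with $\Gamma_*D(s_3)^2\lesssim\int_{\mathcal J}W$. By (B·10), the same bound holds for $\Gamma_*(D(s)-D(s_3))^2$. This proves (B·11), and the lemma follows from $I\lesssim\Gamma$. □

Let $\zeta_+$ equal $0$ for $\kappa\le1-2\eta$ and $1$ for $\kappa\ge1-\eta$, and let it be linear in $\kappa$ in between. Define $\zeta_-$ in the same way with $-\kappa$, and put $\zeta_0=1-\zeta_+-\zeta_-$.

Apply (B·8) with $\zeta_+$. On its support, $\lambda/2-b^2=\kappa d^2-b^2\ge0$. By Lemma 2, the expression in braces is at least

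$$\begin{cases}\dfrac{2\kappa}{1+\kappa}\,a^2I&(\kappa\ge1),\\[2mm](b^2+\kappa d^2)\,I&(1-2\eta\le\kappa\le1).\end{cases}$$

Both bounds are at least $(1-2\eta)a^2I$.

We have $\zeta_+'\le1/(3\eta)$, and $J_v\le4I$ wherever $\zeta_+'\ne0$. Since $C(v)\le C(u)$ on the support, Lemmas 1 and 2 bound the last integral in (B·8) by $O(\omega(d))\mathcal A\mathcal B$. Using symmetry for $\zeta_-$, we obtain

$$\int\zeta_\pm Q\ge(1-2\eta)a^2\int\zeta_\pm ID^2-\frac2{3\eta}\mathcal A^2-O(\omega(d))\,\mathcal A\mathcal B.$$

On the support of $\zeta_0$, we have $|\kappa|\le1-\eta$. Equation (B·7) and Lemmas 1, 2 and 4 give

$$\int\zeta_0Q\ge(1-\eta)a^2\int\zeta_0ID^2-O(a^2e^{-\eta^2d^2/8})\,\mathcal B^2-O(\omega(d))\,\mathcal A\mathcal B.$$

Add the three inequalities, use $\int Q\le\mathcal A\mathcal B$, and multiply by $a^2$. Since $d^2\ge3a^2/4$,

$$(1-2\eta-o(1))(a^2\mathcal A)^2\le(1+o(1))(a^2\mathcal A)\,\mathcal B+o(1)\,\mathcal B^2$$

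as $a\to\infty$, uniformly in $\nu$, $f$ and the admissible $b,d$. Thus $a^2\mathcal A\le\mathcal B/(1-3\eta)$ for $a\ge a_0(\eta)$. This is (B·5), and (i) is proved.

### B.4 Bounded SNR

For $a\ge a_1:=a_0(1/4)$, statement (ii) follows from (i) with $K=8$. Suppose $a\le a_1$, and put

$$\lambda_0=2a_1^2+3,\qquad \lambda_1=\lambda_0+4a_1^2+1,\qquad \tilde W=W/d^4,\qquad \tilde{\mathcal B}=\mathcal B/d^2.$$

The numbers $a_1,\lambda_0,\lambda_1$ are absolute constants. Where $|\lambda|\le\lambda_1$, the function $\chi$ is bounded below for $|t|\le1$. Hence

$$I\asymp J_v\asymp C(u)\asymp C(v)\qquad(|\lambda|\le\lambda_1). \tag{B·12}$$

We first show that

$$\int_{|\lambda|\le\lambda_0}ID^2\,ds\lesssim\tilde{\mathcal B}^2. \tag{B·13}$$

Fix $s$ with $|\lambda(s)|\le\lambda_0$. If $M(s)\ge1$, Lemma 1 gives $I(s)D(s)^2\lesssim\tilde W(s)$.

If $M(s)<1$, then (B·3) gives $C\gtrsim C(u)$ throughout $[u,v]$. Let $[s,s_1]$ be the longest initial part of $[s,s+2]$ on which $|\lambda|\le\lambda_1$. On this interval, Lemma 1 and (B·12) give

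$$C(u)\left\{c'(s'-1)^2+c'(s'+1)^2+M(s')^2D(s')^2\right\}\lesssim\tilde W(s').$$

If $s_1=s+2$, the first term controls $D(s)=-\int_u^vc'$. Otherwise, (B·2) forces $\lambda(s_1)=-\lambda_1$, so $\int_s^{s_1}M\ge1$ and $\int_s^{s_1}M^2\ge1/2$. The third term then controls $D$ at some point of $[s,s_1]$, and the first two control its variation. In either case,

$$I(s)D(s)^2\lesssim\int_s^{s+2}\tilde W.$$

Integration over $s$ proves (B·13).

Finally, apply (B·8) with $\zeta$ equal to $0$ for $\lambda\le\lambda_0-1$, equal to $1$ for $\lambda\ge\lambda_0$, and linear in $\lambda$ in between. On its support, $\lambda/2-b^2\ge1$ and $J_v\ge I$, so the expression in braces is at least $I/2$.

Since $\zeta'\le2b^2$, (B·12) and (B·13) bound $\int\zeta'J_vD^2$ from above by $O(\tilde{\mathcal B}^2)$. Lemmas 1 and 2 bound the last integral in (B·8) by $O(\mathcal A\tilde{\mathcal B})$. Also $\int|Q|\le\mathcal A\mathcal B\lesssim\mathcal A\tilde{\mathcal B}$. Together with the reflected inequality and (B·13), this yields

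$$\mathcal A^2\lesssim\mathcal A\tilde{\mathcal B}+\tilde{\mathcal B}^2.$$

Hence $d^2\mathcal A\lesssim\mathcal B$. Since $a^2\le13d^2/12$, (B·5) holds with an absolute constant. This proves (ii). □
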